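# Optimal Approximation Ratios for Budget Allocation with Unimodal Influence Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser has to divide a budget among media channels so as to influence as many customers as possible. Alon, Gamzu and Tennenholtz gave a $(1-1/e)$-approximation for their source-side model of this task, in which each channel is described by a vector of trial probabilities. That ratio is optimal for the worst vectors. We determine exactly which vectors these are, and obtain a better ratio for each of the others.

We associate a number $\alpha(p)\ge 1-1/e$ with every vector $p$. For every fixed $\epsilon\in(0,1/3]$, we give a deterministic polynomial-time algorithm whose ratio is the minimum of $1-\epsilon$ and the numbers $\alpha(p)$ of the input vectors. We have $\alpha(p)>1-1/e$ unless some most cost-effective budget for $p$ influences with certainty. For unimodal vectors, which include diminishing and S-shaped responses, $\alpha(p)$ has a closed form and is the best achievable ratio unless P = NP.

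We also answer both questions left open for the target-side model. With capacities and $n$ targets, a ratio of $1/n^{1-\epsilon}$ is NP-hard. Without capacities and with budget $B$, we achieve $1/(\ln B+3)$, and rule out $(1+\epsilon)/\ln B$ unless NP has quasi-polynomial time algorithms.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**Keywords:** Budget allocation, concave relaxations, hardness of approximation

## 1. INTRODUCTION

A single advertisement rarely persuades a customer. The first few exposures through a channel may reinforce one another, while later ones lose their effect. An advertiser who splits a budget among channels must take this response into account, together with the overlaps between the audiences.

Alon, Gamzu and Tennenholtz [2] formalized this task on a bipartite graph of channels and customers. Their main theorem is a $(1-1/e)$-approximation for arbitrary channel responses. Unless P = NP, this constant cannot be improved over all inputs, because the problem contains maximum coverage [8]. In those hard inputs, however, one advertisement persuades its entire audience with certainty. We ask for the best ratio as a function of the responses. Two features of the problem stand in the way:

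1. **Increasing returns** – a unit of budget may be worth more than the preceding one, so units cannot be treated as independent items.
2. **Heterogeneous channels** – responses differ between channels, so the chance of influencing a customer is not a function of the number of her exposures.

### 1.1 The influence models

We use the models of [2]. An instance has a bipartite graph $(S,T,E)$ of *sources* and *targets*, integer capacities $c_s$, and an integer budget $B$. An *allocation* assigns integers $0\le b_s\le c_s$ with $\sum_s b_s\le B$. Its *influence* $f(b)$ is the expected number of active targets, and OPT is the maximum influence. We write $\Gamma(\cdot)$ for neighborhoods. All probabilities are rational and are listed in the input.

- **Source-side influence model** – Source $s$ has a vector $p^s\in[0,1]^{c_s}$. Let $q_s(b)=1-\prod_{i\le b}(1-p^s_i)$. Target $t$ is active with probability $1-\prod_{s\in\Gamma(t)}(1-q_s(b_s))$.
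- **Target-side influence model** – Target $t$ has a vector $p^t\in[0,1]^B$. It is active with probability $1-\prod_{i\le B_t}(1-p^t_i)$, where $B_t=\sum_{s\in\Gamma(t)}b_s$. In the *modified* model there are no capacities.

### 1.2 Our results

**Source-side influence model.** For a nonzero vector $p$ of length $c$, let $q(b)=1-\prod_{i\le b}(1-p_i)$, and define

$$\kappa=\max_{1\le b\le c}\frac{q(b)}{b},\qquad \rho(p)=\min_{b:\,q(b)>0}\frac{1-e^{-\kappa b}}{q(b)} .$$

We call $p$ *coverage-like* if $q(b)=\kappa b=1$ for some $b$. We call it *unimodal* if $p_1\le\dots\le p_j\ge\dots\ge p_c$ for some $j$.

Our main result (Theorem 1) is a deterministic polynomial-time algorithm with ratio $\min\{1-\epsilon,\min_s\alpha(p^s)\}$, for any fixed $\epsilon\in(0,1/3]$. The number $\alpha(p)$ is given in Definition 1 and has the following properties.

- It is always at least $1-1/e$, so our theorem contains the main theorem of [2].
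- It exceeds $1-1/e$ unless $p$ is coverage-like. For each coverage-like vector, any better constant is NP-hard.
- It equals $\rho(p)$ for each nonzero unimodal vector, and any better constant is NP-hard even if all sources have that vector.

For example, the optimal ratio for $\langle 0.1,0.5,0.3\rangle$ is $0.769\ldots$. For non-increasing vectors with entries at most $0.1$ it is $0.951\ldots$, regardless of the capacities and degrees. We do not determine the optimal ratio for general non-unimodal vectors.

**Target-side influence model.** The authors of [2] asked for hardness under P $\ne$ NP, and for the approximability of the modified model. We show that with capacities a ratio of $1/|T|^{1-\epsilon}$ is NP-hard, whereas $1/|T|$ is trivial (Theorem 3).

For the modified model, suppose that all vectors vanish beyond position $\Delta\le B$, and let $H_\Delta=\sum_{i\le\Delta}1/i$. We achieve a ratio of $1/(H_\Delta+2)$ (Theorem 5). A ratio of $1/H_\Delta+\epsilon$ is NP-hard for every fixed $\Delta$, and $(1+\epsilon)/\ln B$ is impossible unless NP has quasi-polynomial time algorithms (Theorem 4).

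### 1.3 Related work

The algorithm of [2] combines a greedy rule with partial enumeration, as in [13, 19]. Soma et al. [18] extended it to submodular functions on the integer lattice. The cost of attaining $1-1/e$ for submodular knapsack has since been reduced considerably [12]. We improve the ratio and not the running time.

Two earlier lines of work go beyond $1-1/e$. Yoshida [20] does so for budget allocation with constant vectors by bounding the curvature. This gain vanishes as the degrees grow. Closest to our work are Dudycz et al. [5] and Barman, Fawzi and Fermé [3] on concave coverage. Their results give the optimal ratio $(1-e^{-p})/p$ when all trials of all sources have one common probability $p$. We allow arbitrary vectors that differ between sources. Our algorithm uses the concavity of Poisson rounding, due to Dughmi, Roughgarden and Yan [6], and the pipage rounding of Ageev and Sviridenko [1]. The matching hardness follows from an extension of Feige's theorem [8] by Ezra, Feldman and Schlesinger [7].

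For the target-side model, [2] gave an $\Omega(1/\log B)$-approximation without capacities. With capacities, it gave reductions from maximum edge biclique and dense $k$-subgraph. These reductions also transfer Manurangsi's later bounds, which rest on the Exponential Time Hypothesis [14] and the Small Set Expansion Hypothesis [15].

Our first target-side reduction is related to that of Boucher et al. [4], who used random strings to rule out an approximation scheme for the Close to Most Strings problem. The second uses samplers as in Moshkovitz's fortification [16], and superposes many scales as in the hardness of unique coverage [10].

## 2. A SOURCE-SIDE INFLUENCE MODEL

This section presents the algorithm and proves it optimal for unimodal vectors. We replace each source by a concave function. The function must be large enough to account for an $\alpha$ fraction of the influence of the source, and small enough to permit rounding.

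For a function $\varphi$ on $\{0,\dots,c\}$, its *envelope* $\hat\varphi$ is the least concave function on $[0,c]$ that dominates it. An integer $b$ with $\hat\varphi(b)=\varphi(b)$ is a *contact point*. Both $0$ and $c$ are contact points, and $\hat\varphi$ is affine between consecutive ones. If $\varphi$ is non-decreasing then so is $\hat\varphi$.

**Definition 1.** A concave function $g:[0,c]\to\mathbb R$ is an *$\alpha$-certificate* for $p$ if

- (C1) $1-e^{-g(b)}\ge\alpha\, q(b)$ for all integers $0\le b\le c$, and
- (C2) $1-e^{-g(y)}\le\hat q(y)$ for all real $y\in[0,c]$.

We let $\alpha(p)$ be the supremum of the values $\alpha\in(0,1)$ for which a certificate exists.

If $0<\alpha<\alpha(p)$, then the envelope of $b\mapsto-\ln(1-\alpha q(b))$ is an $\alpha$-certificate. Indeed, it satisfies (C1), and it lies below every $\alpha$-certificate.

Let $\psi(x)=(1-e^{-x})/x$, with $\psi(0)=1$. This function is decreasing, and $\psi(x)\ge1-x/2$ for $x\ge0$. We also use the inequality

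$$\prod_i(1-\alpha x_i)\le1-\alpha\Big(1-\prod_i(1-x_i)\Big)\qquad\text{for }\alpha,x_i\in[0,1].\tag{1}$$

For two factors it reduces to $\alpha^2x_1x_2\le\alpha x_1x_2$, and the general case follows by induction.

### 2.1 The algorithm

Fix $\epsilon\in(0,1/3]$, and let $\ell=\lceil3/\epsilon^2\rceil$ and $N=\lceil3|S|/\epsilon\rceil$. A *seed* is an allocation that funds at most $\ell$ sources. The algorithm runs the following procedure for every seed $a$ with $f(a)>0$ and every $\alpha\in\{1/N,\dots,(N-1)/N\}$. It returns the best of all seeds and all completed allocations.

**Algorithm 1** ConcaveCompletion

*Input:* A seed $a$ with support $S'$, and a number $\alpha$. Below, $s$ ranges over $S\setminus S'$.

1. Let $w_t$ be the probability that $t$ is inactive under $a$. Set $R_s=\sum_{t\in\Gamma(s)}w_t$ and $\tau=f(a)/\ell$.
2. If $R_s\le\tau/\epsilon$, set $c'_s=c_s$. Otherwise, call $s$ *heavy*, and let $c'_s$ be the largest $b\le c_s$ with $q_s(b)R_s\le\tau$.
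3. Let $\hat q_s$ and $g_s$ be the envelopes of $q_s$ and $-\ln(1-\alpha q_s)$, after restricting both functions to $\{0,\dots,c'_s\}$.
4. Over real vectors $y$ with $0\le y_s\le c'_s$ and $\sum_sy_s\le B-\sum_{v\in S'}a_v$, maximize
$$G(y)=\sum_tw_t\Big(1-\exp\Big(-\sum_{s\in\Gamma(t)\setminus S'}g_s(y_s)\Big)\Big)$$
to within an additive error of $\epsilon f(a)/3$.
5. Call $s$ *loose* if $y_s$ is not a contact point of $q_s$. While there are two loose sources, transfer budget between them until one reaches a contact point. Of the two directions, take the one that ends with the larger value of
$$F(y)=\sum_tw_t\Big(1-\prod_{s\in\Gamma(t)\setminus S'}(1-\hat q_s(y_s))\Big).$$
6. If a loose source remains, set its budget to $0$. Output $a+y$.

The function $G$ is concave, since each $g_s$ is concave and $1-e^{-x}$ is concave and increasing. It has a polynomially bounded Lipschitz constant, and can be evaluated in time polynomial in the input size and the number of digits required. Step 4 therefore takes polynomial time by the ellipsoid method [9], which returns a rational feasible point.

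Each transfer in Step 5 reduces the number of loose sources. There are polynomially many seeds, so the whole algorithm runs in polynomial time.

### 2.2 Analysis

We start with a general lower bound on $\alpha(p)$, which also takes care of the heavy sources.

**Lemma 1.** Every vector $p$ of length $c$ satisfies $\alpha(p)\ge\psi(q(c))\ge1-1/e$.

*Proof.* Take $g=\hat q$. Condition (C2) holds because $1-e^{-x}\le x$. For (C1), we have $1-e^{-\hat q(b)}\ge1-e^{-q(b)}\ge\psi(q(c))\,q(b)$. □

**Lemma 2.** Let $y$ be the vector found in Step 4. The procedure outputs a feasible allocation of influence at least $f(a)+F(y)-\tau/\epsilon$.

*Proof.* Consider moving an amount $x$ from $s'$ to $s$, where $x$ ranges over the interval in which neither source passes a contact point. On this interval $1-\hat q_s$ is affine and non-increasing in $x$, while $1-\hat q_{s'}$ is affine and non-decreasing. Their product is therefore concave. All other factors in $F$ are nonnegative constants, so $F$ is convex in $x$. Thus Step 5 never decreases $F$.

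Step 6 decreases $F$ by at most $R_sq_s(c'_s)$, where $s$ is the loose source. This is at most $\tau/\epsilon$ by Step 2.

The final vector $y'$ consists of contact points, so it is integral and $f(a+y')=f(a)+F(y')$. Neither step increases the total budget or violates a capacity. □

Let $\alpha^*=\min\{1-\epsilon,\min_s\alpha(p^s)\}$, and let $b^*$ be an optimal allocation. We may assume that $\mathrm{OPT}>0$ and that $b^*$ funds more than $\ell$ sources, since otherwise some seed is optimal.

Order the funded sources greedily. That is, the next source is always one whose budget $b^*_s$ adds the most influence to the budgets of its predecessors. Let $a$ be the restriction of $b^*$ to the first $\ell$ sources, and let $y^*$ be the rest of $b^*$. Write $\mathrm{OPT}_1=f(a)>0$ and $\mathrm{OPT}_2=\mathrm{OPT}-\mathrm{OPT}_1$. We analyze the run with this seed and with the largest grid value $\alpha<\alpha^*$. Note that $\alpha\ge\alpha^*-1/N$.

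**Lemma 3.** The vector $y^*$ is feasible in Step 4, and $\mathrm{OPT}_2\le|S|\cdot\mathrm{OPT}_1$.

*Proof.* For $s\notin S'$, adding $b^*_s$ to $a$ gains $q_s(b^*_s)R_s$. Adding it to a prefix of $a$ gains at least as much. By the greedy order, $q_s(b^*_s)R_s$ is at most each of the first $\ell$ gains, and hence at most their average $\tau$. It follows that $b^*_s\le c'_s$. The union bound gives $\mathrm{OPT}_2\le\sum_{s\notin S'}q_s(b^*_s)R_s\le|S|\tau$. □

**Lemma 4.** We have $G(y^*)\ge\alpha\cdot\mathrm{OPT}_2$, and $F(y)\ge G(y)$ for every feasible $y$.

*Proof.* By definition, $e^{-g_s(b^*_s)}\le1-\alpha q_s(b^*_s)$. Applying (1) at each target gives the first claim.

For the second claim it suffices that each $g_s$ satisfies (C2) for the truncated vector, since then $1-\hat q_s(y_s)\le e^{-g_s(y_s)}$. If $s$ is not heavy, its vector is unchanged and $\alpha<\alpha(p^s)$. If $s$ is heavy, then $q_s(c'_s)\le\tau/R_s<\epsilon$. By Lemma 1, its truncated vector $p'$ has $\alpha(p')\ge1-\epsilon/2>\alpha$. In both cases $g_s$ is a certificate, by the remark after Definition 1. □

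These lemmas combine to give our main theorem. Let ALG be the influence of the returned allocation.

**Theorem 1.** For every fixed $\epsilon\in(0,1/3]$, the algorithm runs in deterministic polynomial time, and on every source-side instance

$$\mathrm{ALG}\ge\min\Big\{1-\epsilon,\ \min_{s\in S}\alpha(p^s)\Big\}\cdot\mathrm{OPT}\ge(1-1/e)\cdot\mathrm{OPT}.$$

*Proof.* Lemmas 2, 3 and 4 give

$$\mathrm{ALG}\ge\mathrm{OPT}_1+\Big(\alpha^*-\frac1N\Big)\mathrm{OPT}_2-\frac\epsilon3\mathrm{OPT}_1-\frac{\mathrm{OPT}_1}{\ell\epsilon}.$$

By Lemma 3 and the choice of $N$ and $\ell$, each of $\mathrm{OPT}_2/N$ and $\mathrm{OPT}_1/(\ell\epsilon)$ is at most $\epsilon\,\mathrm{OPT}_1/3$. Hence $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}_1+\alpha^*\mathrm{OPT}_2\ge\alpha^*\mathrm{OPT}$. Finally, $\alpha^*\ge1-1/e$ by Lemma 1. □

### 2.3 Discussion and optimality

Throughout this subsection $p$ is nonzero, and $b_0$ is a budget with $q(b_0)=\kappa b_0$. We have $\hat q(y)\le\kappa y$ everywhere, with equality on $[0,b_0]$.

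**Going beyond $1-1/e$.** A small change to the certificate of Lemma 1 gives a strict improvement for all vectors except the coverage-like ones.

**Lemma 5.** If $p$ is not coverage-like then $\alpha(p)>1-1/e$.

*Proof.* Let $\gamma=q(b_0)/2$ and $g(y)=\min\{\kappa y,(1+\gamma)\hat q(y)\}$. This function is concave. On $[0,b_0]$ it equals $\hat q$. On $[b_0,c]$ we have $\hat q\ge2\gamma$, so $g\le\hat q+\hat q^2/2\le-\ln(1-\hat q)$. Thus (C2) holds.

At every integer, $g(b)\ge q(b)$. If $0<q(b)<1$, then $(1-e^{-g(b)})/q(b)\ge\psi(q(b))>1-1/e$. If $q(b)=1$, then $\kappa b>1$ because $p$ is not coverage-like. So $g(b)>1$, and the same quotient again exceeds $1-1/e$. As there are finitely many $b$, (C1) holds with some $\alpha>1-1/e$. □

**Unimodal vectors.** For these vectors an optimal certificate can be written down explicitly.

**Lemma 6.** Every nonzero $p$ has $\alpha(p)\le\rho(p)<1$. If $p$ is unimodal then $\alpha(p)=\rho(p)$. If $p$ is non-increasing, this value is $\psi(p_1)$.

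*Proof.* Write $\rho=\rho(p)$. Taking $b=b_0$ in its definition shows that $\rho\le\psi(q(b_0))<1$.

Any certificate has $g(0)=0$. By concavity and (C2), $g(b)/b\le g(y)/y\le-\ln(1-\kappa y)/y$ for $b\ge1$ and all small $y>0$. Letting $y\to0$ gives $g(b)\le\kappa b$. Then (C1) implies $\alpha(p)\le\rho$.

Now let $p$ be unimodal. Let $u$ be the piecewise linear interpolation of the sums $u(b)=\sum_{i\le b}p_i$. For $y=b+x$ with $x\in[0,1]$, the envelope $\hat q$ dominates the linear interpolation of $q$, so

$$1-\hat q(y)\le(1-q(b))(1-xp_{b+1})\le e^{-u(y)}.\tag{2}$$

Since $u(b_0)\ge q(b_0)=\kappa b_0$, the set $J=\{i:p_i\ge\kappa\}$ contains an index that is at most $b_0$. By unimodality $J$ is an interval, and the entries after $J$ are non-increasing and smaller than $\kappa$.

Let $z$ be the largest real $y\le c$ with $u(y)\ge\kappa y$. The function $u(y)-\kappa y$ is nonnegative at $b_0$, non-decreasing from $b_0$ to $\max\{b_0,\max J\}$, and decreasing afterwards. Therefore $z\ge\max\{b_0,\max J\}$, and $u(y)\ge\kappa y$ on $[b_0,z]$. Define

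$$g(y)=\begin{cases}\kappa y&\text{if }y\le z,\\ u(y)&\text{if }y>z.\end{cases}$$

If $z<c$ then $u(z)=\kappa z$, so $g$ is continuous. Its slopes are non-increasing, so it is concave. Condition (C2) holds on $[0,b_0]$ because $g=\hat q$ there. It holds on $[b_0,c]$ by (2), because $g\le u$ there.

We verify (C1) with $\alpha=\rho$. For $b\le z$ it is the definition of $\rho$. For $b>z$, let $j=\lfloor z\rfloor$, so that $j\ge\max\{b_0,\max J\}$. Then $e^{-u(j)}\le e^{-\kappa j}\le1-\rho q(j)$. Each $i>j$ has $p_i<\kappa\le q(b_0)$, so $\psi(p_i)\ge\rho$ and $e^{-p_i}\le1-\rho p_i$. By (1),

$$e^{-g(b)}\le(1-\rho q(j))\prod_{j<i\le b}(1-\rho p_i)\le1-\rho q(b).$$

Finally, if $p$ is non-increasing then $\kappa=p_1$, and $b=1$ gives $\rho\le\psi(p_1)$. Conversely, (1) yields $e^{-p_1b}\le\prod_{i\le b}(1-\psi(p_1)p_i)\le1-\psi(p_1)q(b)$. □

**A matching hardness result.** We use the following fact [7, Proposition 3.2]. For all constants $M>1$ and $0<\eta<1/e$, given a set system and an integer $k$, it is NP-hard to distinguish between two cases:

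- Some $k$ sets cover all the elements.
- For every $j\le Mk$, any $j$ sets cover at most a $1-e^{-j/k}+\eta$ fraction of the elements.

We take $M=\ln(1/\eta)$, so that the second bound holds trivially for $j>Mk$ as well.

**Theorem 2.** For every fixed nonzero vector $p$ and every $\epsilon>0$, it is NP-hard to achieve a ratio of $\rho(p)+\epsilon$ on source-side instances in which all sources have the vector $p$.

*Proof.* Let $\bar b$ attain the minimum that defines $\rho(p)$. Take the sets as sources, the elements as targets, and $B=\bar bk$. In the first case, giving $\bar b$ to each set of the cover has influence at least $q(\bar b)|T|$.

In the second case, consider any allocation. Put each source $s$ in a random set $R$ independently with probability $q(b_s)$. The influence equals $\mathbb E|\Gamma(R)|$, and $\mathbb E|R|\le\kappa B$. By Jensen's inequality the influence is at most $(1-e^{-\kappa\bar b}+\eta)|T|$. It remains to choose $\eta<\epsilon q(\bar b)$. □

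Theorems 1 and 2, together with Lemmas 5 and 6, give the following.

**Corollary 1.** Assume P $\ne$ NP.

1. For instances whose vectors come from a fixed family of nonzero unimodal vectors, the best constant ratio achievable in polynomial time is exactly the infimum of $\rho(p)$ over the family.
2. For instances whose sources share a fixed nonzero vector $p$, a constant ratio above $1-1/e$ is achievable in polynomial time if and only if $p$ is not coverage-like.

## 3. A TARGET-SIDE INFLUENCE MODEL

We first prove hardness with and without capacities, and then give an algorithm that matches the second bound. A target *with threshold $\theta$ and weight $w\le1$* is one whose vector has $w$ in position $\theta$ and zeros elsewhere. It contributes $w$ if $B_t\ge\theta$, in which case we call it *satisfied*, and contributes $0$ otherwise.

### 3.1 Hardness results

**A reduction from independent set.** For every $\gamma>0$, it is NP-hard to distinguish $n$-vertex graphs of independence number at least $n^{1-\gamma}$ from those of independence number at most $n^\gamma$ [21]. Let $\mathcal G$ be such a graph, with $m\ge1$ edges oriented arbitrarily. Let $k$ be a constant.

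We first attach nearly orthogonal sign vectors to the $k$-sets of vertices, using the standard concatenation of Reed–Solomon and Hadamard codes. Let $Q\in[2kn^4,4kn^4)$ be a power of two, and let $M=2Q^2$. Identify the vertices with distinct elements of $\mathbb F_Q$. For a $k$-set $I$, let $P_I(x)=\prod_{v\in I}(x-v)$, and define $z^I\in\{\pm1\}^M$ by

$$z^I(x,x',j)=(-1)^{j+P_I(x)\cdot x'}\qquad(x,x'\in\mathbb F_Q,\ j\in\{0,1\}).$$

Here the dot is the inner product of $\mathbb F_Q$ viewed as $\mathbb F_2^{\log Q}$. Distinct polynomials $P_I,P_J$ agree on fewer than $k$ points. Hence

$$\langle z^I,\mathbf 1\rangle=0,\qquad\langle z^I,z^J\rangle\le2Qk\le\frac{M}{2m^2}\quad(I\ne J).\tag{3}$$

The sources are the triples $(e,i,\pm)$, where $e$ is an edge and $i\in[M]$. All capacities are $1$, and $B=mM$. For each independent $k$-set $I$, define a sign vector $h^I$ with one block of length $M$ per edge. The block of $e$ is $\mathbf 1$ if $I$ contains the head of $e$, is $-\mathbf 1$ if $I$ contains the tail, and is $z^I$ otherwise.

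We create a target $I$ of weight $1$, adjacent to the sources $(e,i,h^I_{e,i})$. Its threshold is $(B+Md_I)/2$, where $d_I$ is the number of edges that touch $I$. We then add isolated targets until $|T|=n^k$.

**Lemma 7.** If $\mathcal G$ has independence number $\beta$, then $\binom\beta k\le\mathrm{OPT}\le\binom\beta k+2m^3$.

*Proof.* We may restrict attention to allocations that spend exactly $B$. Let $y_{e,i}=b_{(e,i,+)}-b_{(e,i,-)}\in\{-1,0,1\}$. The neighbors of $I$ receive $(B+\langle h^I,y\rangle)/2$ in total. So $I$ is satisfied if and only if $\langle h^I,y\rangle\ge Md_I$.

Given an independent set $A$, let the block $y_e$ be $\mathbf 1$ if $A$ contains the head of $e$, and $-\mathbf 1$ otherwise. For $I\subseteq A$, each edge touching $I$ contributes $M$ to $\langle h^I,y\rangle$. The other edges contribute $0$ by (3). This proves the lower bound.

Conversely, fix $y$. Let $A$ consist of the vertices $v$ such that $\langle\mathbf 1,y_e\rangle$ is positive on all edges with head $v$ and negative on all edges with tail $v$. This set is independent, so at most $\binom\beta k$ targets are subsets of $A$.

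Suppose that a satisfied target $I$ is not a subset of $A$. Then the edges touching $I$ contribute at most $M(d_I-1)$, so some other edge $e$ has $\langle z^I,y_e\rangle\ge M/m$. Suppose that $L$ sets $I$ have this property for a given $e$. Summing over them and applying Cauchy–Schwarz and (3),

$$\Big(\frac{LM}m\Big)^2\le\Big\|\sum_Iz^I\Big\|^2\|y_e\|^2\le\Big(LM+\frac{L^2M}{2m^2}\Big)M .$$

Thus $L\le2m^2$. Summing over the edges proves the upper bound. □

**Theorem 3.** For every $\epsilon\in(0,1)$, it is NP-hard to achieve a ratio of $1/|T|^{1-\epsilon}$ in the target-side model, even with unit capacities and $B\le|T|^\epsilon$. In particular, a ratio of $1/B^C$ is NP-hard for every constant $C$.

*Proof.* Take $\gamma=\epsilon/3$ and $k=\lceil11/\gamma\rceil$. By Lemma 7, OPT is at least $n^{(1-\gamma)k}/k^k$ in one case and at most $3n^{\gamma k}$ in the other. For large $n$ the gap exceeds $|T|^{1-\epsilon}$, and $B=O(n^{10})$ is at most $|T|^\epsilon$. For the last claim take $\epsilon\le1/(C+1)$. □

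The exponent of $|T|$ is optimal. Indeed, one can try each target in turn and spend as much as possible on its neighbors, which gives a ratio of $1/|T|$.

**A reduction from label cover.** We turn to the modified model. A label cover instance consists of a bipartite graph on $(W,U)$ that is regular on the side $W$, alphabets $\Sigma_W,\Sigma_U$, and a map $\pi_{wu}:\Sigma_W\to\Sigma_U$ for each edge. A labeling satisfies an edge $(w,u)$ if $\pi_{wu}$ maps the label of $w$ to the label of $u$.

The PCP theorem and parallel repetition [17] give the following for every $\delta\in(0,1/2)$. A 3SAT formula of size $n$ can be converted in time $n^{O(\log(1/\delta))}$ into a label cover instance with alphabets of size $\delta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta^3$ fraction of them.

A multiset $V$ of tuples from $W^r$ is a *$(\delta,\xi)$-sampler* if the following holds for every $\varphi:W\to[0,1]$. For all but a $\xi$ fraction of the tuples $v\in V$, the average of $\varphi(v_1),\dots,\varphi(v_r)$ is within $\delta$ of the mean $\mathbb E\varphi$ over $W$. Repeated tuples count as different members of $V$.

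Take such a sampler and set $B=|V|$. Let $\Delta\in\mathbb N_+$ and $\eta\in(0,1/4]$, and assume that

$$\delta\le\frac{\eta^2}{14H_\Delta},\qquad\xi\le\frac\delta{\Delta|\Sigma_U|},\qquad B\ge\frac{\Delta|U|}{\eta^2}.\tag{4}$$

The sources are the pairs $(v,a)$ with $v\in V$ and $a\in\Sigma_W^r$. A *link* is a triple $\lambda=(v,i,u)$ such that $(v_i,u)$ is an edge. For $\sigma\in\Sigma_U$, let

$$S(\lambda,\sigma)=\{(v,a):\pi_{v_iu}(a_i)=\sigma\}.$$

The tuple of a uniformly random link is uniform in $V$. Let $\nu_u$ be the probability that such a link ends at $u$.

For each $u$ with $\nu_u>0$ and each $d\in[\Delta]$, let $\Omega_{u,d}$ be a uniform sample space of $d$ pairwise independent links, each uniform among the links ending at $u$. To construct it, identify those links with a cyclic group, and pick $1+\lceil\log_2d\rceil$ independent uniform elements. The $j$th link is the first element plus the sum of the other elements selected by the binary digits of $j-1$.

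For each such $u$ and $d$, each $\sigma\in\Sigma_U$, and each point $(\lambda_1,\dots,\lambda_d)$ of $\Omega_{u,d}$, we create a target adjacent to $\bigcup_jS(\lambda_j,\sigma)$. Its threshold is $\lceil(1-\eta)d\rceil\le\Delta$ and its weight is $\nu_u/(d|\Omega_{u,d}|)$. The influence of an allocation is therefore

$$\sum_{d=1}^\Delta\frac1d\sum_u\nu_u\sum_\sigma\Pr_{\Omega_{u,d}}[\text{the target is satisfied}].\tag{5}$$

**Lemma 8.** If the formula is satisfiable then $\mathrm{OPT}\ge(1-\eta)H_\Delta$.

*Proof.* Fix a labeling that satisfies all edges. For each $v$, give one unit to $(v,a)$, where $a$ lists the labels of $v_1,\dots,v_r$. When $\sigma$ is the label of $u$, a target receives one unit for each distinct member of $V$ among its links.

Two independent links ending at $u$ share their member of $V$ with probability at most $1/(B\nu_u)$. The target is satisfied unless more than $\eta d$ pairs of its links do so. By Markov's inequality, this has probability at most $\Delta/(\eta B\nu_u)$. So (5) is at least $H_\Delta(1-\Delta|U|/(\eta B))$, and the claim follows from (4). □

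**Lemma 9.** If the formula is unsatisfiable then $\mathrm{OPT}\le1+5\eta$.

*Proof.* Fix an allocation. Let $X(\lambda,\sigma)$ be the budget given to $S(\lambda,\sigma)$, and let $Y=\min\{X,\Delta\}$. Let $\mu_{u\sigma}$ be the mean of $Y(\lambda,\sigma)$ over the links ending at $u$, or $0$ if there are none. For a fixed link, the sets $S(\lambda,\sigma)$ partition the sources of its tuple. Hence

$$\sum_u\nu_u\sum_\sigma\mu_{u\sigma}\le\mathbb E_\lambda\sum_\sigma X(\lambda,\sigma)\le1.\tag{6}$$

We first prove that

$$Z:=\sum_u\nu_u\sum_\sigma\min\{\mu_{u\sigma},\mu_{u\sigma}^2\}\le7\delta.\tag{7}$$

Let $L_u=\{\sigma:\mu_{u\sigma}\ge\delta\}$. By (6), the labels outside these lists contribute at most $\delta$ to $Z$. Also by (6), the set $U'=\{u:|L_u|>1/\delta^2\}$ has $\nu(U')\le\delta$. Apply the sampler property to the function that gives the fraction of edges at $w$ ending in $U'$. It shows that at most a $2\delta+\xi\le3\delta$ fraction of all edges end in $U'$.

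Let $\varphi(w)$ be the maximum, over $a\in\Sigma_W$, of the fraction of edges $(w,u)$ with $\pi_{wu}(a)\in L_u$. Give each $w$ a maximizing label, and give each $u$ with a nonempty list a random label from it. In expectation this satisfies at least a $\delta^2(\mathbb E\varphi-3\delta)$ fraction of the edges. Thus $\mathbb E\varphi\le4\delta$.

Consequently, for all but a $\xi$ fraction of the tuples $v$, the average of $\varphi(v_i)$ is at most $5\delta$. For such a tuple, each source $(v,a)$ lies in $\bigcup_{\sigma\in L_u}S(\lambda,\sigma)$ for at most a $5\delta$ fraction of the links $\lambda=(v,i,u)$. For the exceptional tuples we use $Y\le\Delta$. The labels in the lists therefore contribute at most

$$\mathbb E_\lambda\sum_{\sigma\in L_u}Y(\lambda,\sigma)\le5\delta+\xi\Delta|\Sigma_U|\le6\delta$$

to $Z$, which proves (7).

Now consider a satisfied target, and write $Y_j=Y(\lambda_j,\sigma)$. Its threshold is at most $\Delta$, so $\sum_jY_j\ge(1-\eta)d$. There are two possibilities.

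*Some $Y_j$ is at least $(1-2\eta)d$.* By the union bound and (6), such targets contribute to (5) at most

$$\sum_{d=1}^\Delta\sum_\sigma\Pr_\lambda\big[X(\lambda,\sigma)\ge(1-2\eta)d\big]\le\frac{\mathbb E_\lambda\sum_\sigma X(\lambda,\sigma)}{1-2\eta}\le1+4\eta .$$

*All $Y_j$ are smaller than $(1-2\eta)d$.* Then

$$\sum_{i\ne j}Y_iY_j=\sum_jY_j\Big(\sum_iY_i-Y_j\Big)\ge(1-\eta)d\cdot\eta d\ge\frac{\eta d^2}2 .$$

By pairwise independence, the left side has expectation at most $d^2\mu_{u\sigma}^2$. So this possibility has probability at most $\min\{1,2\mu_{u\sigma}^2/\eta\}\le(2/\eta)\min\{\mu_{u\sigma},\mu_{u\sigma}^2\}$. By (7) and (4), such targets contribute at most $2H_\Delta Z/\eta\le\eta$. □

**Theorem 4.** The following hold in the modified model for every $\epsilon>0$.

1. For every fixed $\Delta$, it is NP-hard to achieve a ratio of $1/H_\Delta+\epsilon$ on instances whose vectors vanish beyond position $\Delta$.
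2. No polynomial-time algorithm has ratio $(1+\epsilon)/\ln B$ for all large $B$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.

*Proof.* Let $\eta$ be a sufficiently small constant. By Lemmas 8 and 9, it suffices to satisfy (4) with an instance of the right size.

For the first part, take $\delta$ and $\xi$ to be constants that satisfy (4), and let $r=\lceil1/(\delta^2\xi)\rceil$. By Chebyshev's inequality, $W^r$ is a $(\delta,\xi)$-sampler. Repeat all of its tuples equally often until the last condition of (4) holds. The construction takes polynomial time.

For the second part, let $L=\lceil\log^2n\rceil$, $B=2^L$, $\Delta=2^{\lceil(1-\eta)L\rceil}$ and $\delta=\lceil\log n\rceil^{-3}$, with logarithms in base 2. Then $|W|$ and $|U|$ are $n^{O(\log\log n)}=B^{o(1)}$. Let $j=\lceil\log(2|W|/\delta)\rceil$, which is $o(L)$.

Guruswami, Umans and Vadhan [11] construct a polynomial-time computable extractor $\mathrm{Ext}:\{0,1\}^L\times[r]\to\{0,1\}^j$ with $r=(L/\delta)^{O(1)}$. If its first argument has min-entropy at least $2j$, and its second is independent and uniform, then its output is within statistical distance $\delta/2$ of uniform. Let $V$ contain, for each $x\in\{0,1\}^L$, the tuple $(\mathrm{Ext}(x,i)\bmod|W|)_{i\in[r]}$.

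Reducing a uniform $j$-bit number modulo $|W|$ gives a distribution within $\delta/2$ of uniform. So for any $\varphi$, fewer than $2^{2j}$ tuples overestimate $\mathbb E\varphi$ by more than $\delta$. Otherwise, the uniform distribution on them would violate the extractor property. The same holds for underestimates. Thus $V$ is a $(\delta,\xi)$-sampler with $\xi=2^{2j+1}/B=B^{-1+o(1)}$, and (4) holds for large $n$.

Since $r$, $\log B$ and the alphabet sizes are polylogarithmic in $n$, the construction takes time $2^{\mathrm{polylog}\,n}$. The gap is at least $(1-\eta)H_\Delta/(1+5\eta)\ge(1-\eta)^2\ln B/(1+5\eta)$. □

### 3.2 An algorithm for a modified model

Suppose that there are no capacities and that all vectors vanish beyond position $\Delta\le B$. Following [2], we split each target $t$ into *elements* $e=(t,\theta)$ for $\theta\in[\Delta]$. The element $e$ has threshold $\theta_e=\theta$ and weight $w_e=p^t_\theta\prod_{i<\theta}(1-p^t_i)$. The influence of an allocation is the total weight of its satisfied elements, namely those with $B_t\ge\theta$.

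The algorithm returns the better of two allocations:

- **Greedy.** While the remaining budget $r$ is positive, choose a source and an amount $1\le k\le\min\{r,\Delta\}$ that maximize the gain in influence divided by $k$. Add $k$ units to that source.
- **Single.** Give the entire budget to the best single source.

**Theorem 5.** In the modified model, this algorithm has ratio at least $1/(H_\Delta+2)\ge1/(\ln B+3)$.

*Proof.* Let $b^*$ be an optimal allocation that spends exactly $B$. Let $D$ be the set of elements that $b^*$ satisfies and the final greedy allocation does not. Let $D_r$ be the total weight of the elements of $D$ with threshold at most $r$.

Consider a greedy step with remaining budget $r$, and let $m=\min\{r,\Delta\}$. Set $x_k=1/k-1/(k+1)$ for $k<m$, and $x_m=1/m$. Then $\sum_{k\ge\theta}x_k=1/\theta$ for each $\theta\le m$, and $\sum_kkx_k=H_m$.

Give the move that adds $k$ units to $s$ the coefficient $b^*_sx_k$. The weighted cost of all moves is at most $BH_\Delta$. An element $(t,\theta)\in D$ with $\theta\le m$ is gained by every move with $s\in\Gamma(t)$ and $k\ge\theta$. The coefficients of these moves sum to $\sum_{s\in\Gamma(t)}b^*_s/\theta\ge1$. So the weighted gain is at least $D_r$, and the chosen move gains at least $D_r/(BH_\Delta)$ per unit.

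Number the units $B,B-1,\dots,1$ in the order they are spent. Unit $j$ is spent in a step with $r\ge j$, and $D_r\ge D_j$. Hence

$$\mathrm{ALG}\ge\sum_{j=1}^B\frac{D_j}{BH_\Delta}\ge\frac1{H_\Delta}\sum_{e\in D}w_e\Big(1-\frac{\theta_e}B\Big).$$

Next, give the entire budget to a source $s$ drawn with probability $b^*_s/B$. This satisfies each $e\in D$ with probability at least $\theta_e/B$, so $\mathrm{ALG}\ge\sum_{e\in D}w_e\theta_e/B$.

The two bounds show that $D$ has weight at most $(H_\Delta+1)\mathrm{ALG}$. Therefore $\mathrm{OPT}\le(H_\Delta+2)\mathrm{ALG}$. □

## 4. CONCLUDING REMARKS

Assuming P $\ne$ NP, we have identified the vectors for which $1-1/e$ is the limit in the source-side model, and found the optimal ratio for every family of unimodal vectors. For a general vector $p$, the optimal ratio lies between $\alpha(p)$ and $\rho(p)$, and its exact value remains open. The exponent of our running time grows as $1/\epsilon^2$, so a version without enumeration would also be of interest.

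For the modified target-side model, our bound in terms of $\Delta$ holds under P $\ne$ NP, but the bound in terms of $B$ uses a quasi-polynomial reduction. We do not know whether a polynomial one exists.
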